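# A Sharp Two-Size Law for the Gaussian Randomized Misfit Approach to Nonlinear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal cost in the randomized misfit approach of Le, Myers, Bui-Thanh and Nguyen increases, on average, with the number of rows in the sketch. This paper determines by how much it must increase. For Gaussian sketches with $n$ and $kn$ rows, $k>1$, the increase is bounded below by an explicit function of the sketched and true misfits of the solution. The bound holds with high probability, up to an error $\varepsilon$, for every forward map and regularizer whose cost per datum is at most a constant $T$. It requires $n$ to exceed a non-explicit threshold that depends only on $k$, $\varepsilon$ and $T$. A dimension-free form of Morozov's discrepancy principle follows for global minimizers. Smooth problems with one scalar parameter attain the bound, both for fixed data and, in a refined form, for white noise with many more data than rows. They also show that the principle fails when only one sketch size is used. The main tool is an asymptotically exact description of the pairs of restricted minimum singular values that an arbitrary subset of the sphere can have at two sketch sizes.

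*Keywords:* random projections, nonlinear inverse problems, discrepancy principle, sample average approximation, Gaussian width, ultrametricity.

## 1. Introduction

Inverse problems governed by PDEs often come with far more data than can be handled cheaply. The randomized misfit approach (RMA) of Le, Myers, Bui-Thanh and Nguyen [1] replaces the $N$ components of the misfit vector by $n$ random linear combinations and minimizes the resulting cost.

Two statements in [1] concern this minimization for general nonlinear forward maps, and neither involves the dimension of the problem. Proposition 2 there says that the expected optimal cost is nondecreasing in $n$. Theorem 2, the main result, says that a minimizer whose sketched misfit is at the noise level also has its true misfit at the noise level. The first statement is only qualitative. The second is obtained by applying a concentration bound for a fixed parameter to the minimizer, which depends on the sketch, and it is false in general.

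We show that the first statement has a sharp quantitative form, and that this form repairs the second. If a minimizer has fitted the sketch better than it fits the data, then deleting a fraction of the rows must lower the optimal cost by a definite amount.

To be specific, let $J_n^\star$ be the optimal cost per datum with $n$ Gaussian rows. Let the minimizer with $m=\lceil kn\rceil$ rows have sketched misfit $\tau'N$ and true misfit $\tau N$, where $\tau>\tau'\ge\varepsilon$. If the cost per datum is bounded and $n$ is large, then with high probability

$$
J_m^\star-J_n^\star\ \ge\ \tau'-\tau\,\Phi(\tau'/\tau)-\varepsilon . \tag{1}
$$

Here $\Phi(x)<x$ is defined by $I(\Phi(x))=kI(x)$, with $I(x)=x-1-\ln x$. No convexity, smoothness or bound on an effective dimension is assumed, and the function $\Phi$ cannot be improved.

### 1.1 State of the art and contributions

Monotonicity of the expected optimal value holds for all sample average approximations [2]. Later analyses of the RMA treat convergence of the posterior [3] and of the solution [4] as the sketch grows.

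Sharp results are available for linear problems. Epperly and Webber [5] give the exact and minimax residuals of sketched least squares, and LeJeune et al. [6] give the asymptotics of the regularized sketched pseudoinverse. Predicting the true residual from the fitted one is the idea behind generalized cross-validation [7].

For nonlinear problems the natural tool is Gordon's inequality [8], which bounds from below how far a Gaussian matrix can shrink a set. It is known to be tight under convexity [9, 10]. For general sets, the two-sided distortion has been estimated up to unspecified constants [11]. Such estimates do not separate $n$ rows from $1.01n$ rows.

Exact nonconvex results concern particular sets. Examples are least squares on the whole sphere [12] and the recent free energy formulas for the spherical and Ising perceptrons [13]. We know of no earlier sharp comparison of two sketch sizes that is valid for all sets.

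Our contributions, for Gaussian sketches and large $n$, are as follows.

- Theorem 2 compares the restricted minimum singular values of an arbitrary subset of the sphere at two sketch sizes. Proposition 2 shows that no further constraint exists. The proof uses a sharp converse to Gordon's inequality, Theorem 1.
- Theorem 3 gives (1) for problems with bounded cost, together with a refinement for white noise when $N/n$ is large. Corollary 1 is the resulting discrepancy principle.
- Theorem 4 constructs inverse problems that attain both versions of the bound.

We borrow the cavity method, the Ghirlanda–Guerra perturbation [14] and Panchenko's ultrametricity theorem [15, 16] from spin glass theory. The extremal examples are versions of Derrida's random energy model [17]. The main new step is an inequality showing that this model is extremal for the cost of one additional row. It turns the cavity computation into a differential inequality in which the geometry of the problem does not appear.

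Section 2 fixes notation. Section 3 proves the bounds, Section 4 gives the examples, and Section 5 concludes.

## 2. The randomized misfit approach with two sketch sizes

Let $\mathcal U$ be any parameter set, $\widehat F:\mathcal U\to\mathbb R^N$ the noise-weighted forward map, and $\widehat d$ the noise-weighted data. Let $\mathcal R\ge0$ be the regularizer, on the scale of the misfit per datum. Let $G_j$ be the matrix whose rows are i.i.d. standard Gaussian vectors $r_1,\dots,r_j$. Define

$$
\tau(u)=\frac{\|\widehat d-\widehat F(u)\|^2}{N},\qquad
\tau_j(u)=\frac{\|G_j(\widehat d-\widehat F(u))\|^2}{jN},\qquad
J_j^\star=\inf_{\mathcal U}\,(\tau_j+\mathcal R).
$$

Thus $J_j^\star$ is $2/N$ times the optimal RMA cost of [1], and Morozov's principle asks for $\tau(u)\approx1$. Throughout, $k>1$ is fixed and $m=\lceil kn\rceil$.

We treat two models, indexed by $\nu\in\{0,1\}$.

- **Fixed data ($\nu=0$).** The vector $\widehat d$ is arbitrary. Put $f(u)=(\widehat d-\widehat F(u))/\sqrt N$.
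- **White noise ($\nu=1$).** Here $\widehat F$, $\mathcal R$ and $u^\dagger$ are deterministic, and $\widehat d=\widehat F(u^\dagger)+\xi$ with $\xi$ standard Gaussian and independent of the sketch. Put $f(u)=(\widehat F(u^\dagger)-\widehat F(u))/\sqrt N$.

In both models let $\theta(u)=\nu+\|f(u)\|^2$. For fixed data $\theta=\tau$. For white noise, Lemma 3 shows that $\theta\approx\tau$ at any solution computed from the sketched data.

Both models reduce to a question about a nonempty subset $V$ of the unit sphere. Fix a noise fraction $q\in[0,1)$, let $y_1,y_2,\dots$ be further independent standard Gaussians, and set

$$
z_i(v)=\sqrt q\,y_i+\sqrt{1-q}\;r_i^\top v,\qquad
Q_j(v)=\sum_{i\le j}z_i(v)^2,\qquad
\mu_j(V)=\frac1j\,\mathbb E\inf_VQ_j .
$$

For $q=0$, $\mu_j(V)$ is the expected squared minimum singular value of $G_j/\sqrt j$ restricted to $V$. The Gaussian width is $w(V)=\mathbb E\sup_Vg^\top v$, with $g$ standard Gaussian.

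For $x\in[0,1]$ let $p=p(x)\in[0,1]$ solve $qp^2+(1-q)p=x$, and define

$$
I_q(x)=(1-q)(p-1-\ln p)+q(1-p)^2,\qquad
h(x)=qp+(1-q)\frac{p\ln(1/p)}{1-p}.
$$

The function $h$ extends continuously to $[0,1]$ and is increasing. Direct differentiation gives

$$
I_q'(x)=1-\frac1{p(x)},\qquad \big(h(x)-x\big)I_q'(x)=-I_q(x). \tag{2}
$$

Hence $I_q$ is convex and decreases from $\infty$ to $0$. Note that $I_0(x)=x-1-\ln x$. Finally, put

$$
\Phi_{k,q}(x)=I_q^{-1}\big(kI_q(x)\big),\qquad
\Psi_k(x)=\Big(1-\frac{1-\sqrt x}{\sqrt k}\Big)^2\qquad(0\le x\le1),
$$

and set both equal to $1$ for $x>1$.

We use Gaussian concentration, the Gaussian Poincaré inequality, and the Chevet–Gordon bounds [8, 18]

$$
\mathbb E\sup_{u\in U}\|G_ju\|\le\sqrt j\,\sup_U\|u\|+w(U),\qquad
\mathbb E\inf_{v\in V}\|G_jv\|\ge\sqrt{j-1}-w(V), \tag{3}
$$

where $U$ is any bounded set. The quantity $\inf_V\sqrt{Q_j}$ is $1$-Lipschitz in the Gaussian variables. So for large $j$, $\inf_VQ_j/j$ is within $\eta$ of $\mu_j(V)$ with probability at least $1-e^{-c(\eta)j}$, uniformly in $V$.

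## 3. An analysis of the optimal randomized cost

### 3.1 The cost of one additional row

We begin with the known results that we need. They rest on [15] and are proved in [16, Chapter 2].

**Proposition 1.** *Let $(R_{ll'})_{l,l'\ge1}$ be a symmetric positive semidefinite random array with unit diagonal, whose law is invariant under finite permutations of the indices. Suppose that for all $r\ge2$, all $\kappa\ge1$ and all monomials $\phi$ in $(R_{ll'})_{l<l'\le r}$,*

$$
\mathbb E\phi\;\mathbb ER_{12}^\kappa+\sum_{l=2}^r\mathbb E\,\phi R_{1l}^\kappa-r\,\mathbb E\,\phi R_{1,r+1}^\kappa=0 . \tag{4}
$$

*(a) The law $\zeta$ of $R_{12}$ is supported in $[0,1]$. It determines the law of the array, which depends weakly continuously on $\zeta$.*

*(b) For every $\zeta$ with finite support $0=t_0<\dots<t_r=1$ such an array exists. It is the Gram matrix of i.i.d. samples from a Ruelle cascade, which is a random probability measure $\langle\cdot\rangle$ on the unit sphere of a Hilbert space. Let $\mathfrak g(v)$ be an independent centered Gaussian process whose covariance is the inner product, and let $X_r$ be a concave quadratic. Then $\mathbb E\ln\langle\exp X_r(z+\sigma\mathfrak g(v))\rangle=X_0(z)$, where*

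$$
X_l(z)=\frac1{\zeta_l}\ln\mathbb E\exp\Big(\zeta_lX_{l+1}\big(z+\sigma\sqrt{t_{l+1}-t_l}\,\mathsf g\big)\Big),\qquad \zeta_l=\zeta([0,t_l]),\quad \mathsf g\sim\mathcal N(0,1).
$$

Call $V$ *$K$-small* if it is a finite subset of the unit sphere of $\mathbb R^D$ with $D\le Kn$ and $\ln|V|\le Kn$. For such $V$, for $j\le Kn$ and for $s\in[0,K]$, put

$$
H_j(v)=\tfrac12Q_j(v)-s\sqrt n\,g^\top v,\qquad
P(v)=n^{1/3}\sum_{\kappa\ge1}2^{-\kappa}\omega_\kappa\,g_\kappa(v).
$$

The $g_\kappa$ are independent centered Gaussian processes with covariances $(v^\top v')^\kappa$, and the $\omega_\kappa$ are i.i.d. uniform on $[1,2]$. We write $\mathbb E_\omega$ for the average over $\omega$ and $\mathbb E$ for the average over the Gaussian variables.

For $\beta>0$ let $Z_j=\sum_Ve^{-\beta H_j+P}$, and let $\langle\cdot\rangle_j$ be the associated Gibbs average. Write $R_{ll'}$ for the inner product of independent samples $v^l,v^{l'}$ from it. The entropy of the Gibbs measure lies in $[0,\ln|V|]$, so

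$$
\big|\beta^{-1}\ln Z_j+\min H_j\big|\le B/\beta,\qquad 0\le\langle H_j\rangle_j-\min H_j\le B/\beta, \tag{5}
$$

where $B=\ln|V|+2\max|P|$. For large $n$ we have $\mathbb EB\le Kn+O(n^{5/6})\le2Kn$.

The next lemma relates the cost $a_j$ of a new row, the sketched misfit $b_j$ per row, and the spread $c_j$ of the Gibbs measure:

$$
a_j=\frac2\beta\,\mathbb E\ln\frac{Z_j}{Z_{j+1}},\qquad
b_j=\frac{\mathbb E\langle Q_{j+1}\rangle_{j+1}}{j+1},\qquad
c_j=\beta(1-q)\,\mathbb E\langle1-R_{12}\rangle_j .
$$

**Lemma 1.** *Fix $q$, $K$ and $\beta$. Then $0\le b_j\le a_j\le1$, and*

$$
\mathcal D_j=\big(h(b_j)-a_j\big)_++\big(a_j-\sqrt{b_j}\big)_++\big(p(b_j)(1+c_j)-1\big)_+
$$

*satisfies $\mathbb E_\omega\mathcal D_j\to0$ as $n\to\infty$, uniformly in the $V$, $j$ and $s$ above.*

*Proof.* Let $Y_\lambda=\langle e^{-\lambda z_{j+1}^2/2}\rangle_j$ and $A_j(\lambda)=-2\,\mathbb E\ln Y_\lambda$. The function $A_j$ is concave and nondecreasing, with $A_j(0)=0$ and $A_j'(0)=1$. We have $a_j=A_j(\beta)/\beta$, and $b_j=A_j'(\beta)$ because the rows are exchangeable. This proves the first claim.

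*Step 1: the identities (4) hold approximately.* We follow the standard argument of [16, Section 3.2]. Let $\omega\in[0,3]^{\mathbb N}$. The gradient of $\ln Z_j$ in the underlying standard Gaussian variables has norm at most $\beta\|[y,G_j]\|+\beta s\sqrt n+2n^{1/3}$. The Poincaré inequality gives $\operatorname{Var}\ln Z_j\le Cn$.

Fix $\kappa$, put $\sigma=2^{-\kappa}n^{1/3}$, and regard $\ln Z_j$ as a convex function $\varphi(t)$ of $t=\omega_\kappa\in[0,3]$. Then

$$
\varphi'=\sigma\langle g_\kappa\rangle,\qquad
\varphi''=\sigma^2\big\langle(g_\kappa-\langle g_\kappa\rangle)^2\big\rangle,\qquad
\mathbb E\varphi'=\sigma^2t\,\mathbb E\langle1-R_{12}^\kappa\rangle\in[0,6\sigma^2],
$$

the last by Gaussian integration by parts. Hence $\int_1^2\mathbb E\langle(g_\kappa-\langle g_\kappa\rangle)^2\rangle\,dt\le6$. Comparing derivatives with difference quotients gives, for $0<\eta\le1$,

$$
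\mathbb E|\varphi'(t)-\mathbb E\varphi'(t)|\le\mathbb E\varphi'(t+\eta)-\mathbb E\varphi'(t-\eta)+C\sqrt n/\eta .
$$

The integral of the right side over $[1,2]$ is at most $12\eta\sigma^2+C\sqrt n/\eta$. With $\eta=n^{-1/12}$ we obtain

$$
\mathbb E_\omega\mathbb E\big\langle|g_\kappa-\mathbb E\langle g_\kappa\rangle|\big\rangle\le C_\kappa n^{1/4}.
$$

By integration by parts, $\mathbb E\langle\phi\,(g_\kappa(v^1)-\mathbb E\langle g_\kappa\rangle)\rangle$ equals $\sigma\omega_\kappa$ times the left side of (4), evaluated under $\mathbb E\langle\cdot\rangle_j$. That left side is therefore $O(n^{-1/12})$ in $L^1(\omega)$.

*Step 2: passage to a limit.* Suppose the lemma fails along some sequence. The variable $\mathcal D_j$ is bounded, and (4) is a countable family of identities. We may thus choose $\omega=\omega^{(n)}$ so that $\mathcal D_j$ stays bounded away from zero while the error in each identity tends to zero. Along a subsequence the overlap arrays converge in law to an array as in Proposition 1, with some overlap law $\zeta$.

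*Step 3: the limit of $A_j$.* We have $0<Y_\lambda\le1$ and

$$
\mathbb EY_\lambda^r=\mathbb E\Big\langle\det\big(\mathrm{Id}+\lambda\,[\,q+(1-q)R_{ll'}\,]_{l,l'\le r}\big)^{-1/2}\Big\rangle .
$$

Jensen's inequality gives $\mathbb E(\ln Y_\lambda)^2\le3\lambda^2/4$. By the method of moments and uniform integrability, $A_j(\lambda)$ converges to a limit $A(\lambda)$ that depends only on the limiting array. The same reasoning applies to cascades whose overlap laws tend to $\zeta$. By Proposition 1(a), we may therefore compute $A$ on cascades and pass to the limit.

Define

$$
\Delta(t)=1+\lambda(1-q)\int_t^1\zeta([0,t'])\,dt',\qquad \varrho=q\,\delta_0+(1-q)\,dt\quad\text{on }[0,1].
$$

Apply Proposition 1(b) with $X_r(z)=-\lambda z^2/2$ and $\sigma^2=1-q$. Each step is a Gaussian integral, and backward induction gives

$$
-2X_l(z)=\frac{\lambda z^2}{\Delta(t_l)}+\int_{t_l}^1\frac{\lambda(1-q)}{\Delta(t)}\,dt .
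$$

Averaging over $z=\sqrt q\,y_{j+1}$ yields $A(\lambda)=\lambda\int\Delta^{-1}d\varrho$. This expression is continuous in $\zeta$, so it holds for every $\zeta$.

Derivatives of concave functions converge wherever the limit is differentiable. Taking $\lambda=\beta$, we conclude that

$$
a_j\to a=\int\Delta^{-1}d\varrho,\qquad b_j\to b=\int\Delta^{-2}d\varrho,\qquad c_j\to c=\Delta(0)-1 .
$$

*Step 4: the extremal profile.* Cauchy–Schwarz gives $a\le\sqrt b$. For the other two inequalities, compare $\Delta$ with the affine function

$$
\Delta_0(t)=1+\big(1/p(b)-1\big)(1-t).
$$

It satisfies $\int\Delta_0^{-2}d\varrho=b$ and $\int\Delta_0^{-1}d\varrho=h(b)$.

The difference $\Delta-\Delta_0$ is concave and vanishes at $1$, so $(\Delta-\Delta_0)/(1-t)$ is nondecreasing. Hence $\psi=\Delta^{-2}-\Delta_0^{-2}$ is nonnegative before some point $t_*$ and nonpositive after it. Also $\int\psi\,d\varrho=0$. The weight $\chi=1/(\Delta^{-1}+\Delta_0^{-1})$ is nonincreasing, and therefore

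$$
a-h(b)=\int\psi\chi\,d\varrho=\int\psi\,\big(\chi-\chi(t_*)\big)\,d\varrho\ \ge\ 0 .
$$

If $\Delta(0)>\Delta_0(0)$, then $\Delta>\Delta_0$ on $[0,1)$, which contradicts $\int\psi\,d\varrho=0$. Thus $1+c\le1/p(b)$. It follows that $\mathcal D_j\to0$, contrary to Step 2. ∎

### 3.2 Lower bounds for arbitrary sets

Lemma 1 concerns small sets. A preliminary random projection makes any set of moderate width small.

**Lemma 2.** *Given $K\ge k$ and $\varepsilon>0$, there is $K'$ with the following property for large $n$. For every $V$ with $w(V)\le K\sqrt n$, there is a $K'$-small $V'$ such that*

$$
|\mu_j(V')-\mu_j(V)|\le\varepsilon\quad(j=n,m),\qquad|w(V')-w(V)|\le\varepsilon\sqrt n .
$$

*Proof.* Constants $C$ depend only on $K$. For a bounded set $U$ put $\sigma_j(U)=\mathbb E\inf_U\sqrt{Q_j/j}$. On the sphere $0\le\mu_j-\sigma_j^2\le1/j$, so it suffices to approximate $\sigma_j$.

Let $D=Ln$ with $L$ a large integer, and let $\Pi$ be $D\times N$ with i.i.d. $\mathcal N(0,1/D)$ entries. By (3) and concentration,

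$$
\mathbb E\sup_V\big|\|\Pi v\|-1\big|\le CL^{-1/2}.
$$

Let $G'$ be an independent $j\times D$ standard Gaussian matrix. Then $G'\Pi=SG$, where $S=(G'G'^\top/D)^{1/2}$ and $G$ is standard Gaussian and independent of $S$. Moreover $\mathbb E\|S-\mathrm{Id}\|\le C\sqrt{j/D}$ and $\mathbb E\sup_V\|Gv\|\le C\sqrt n$. Using this for $j=n,m$ and for $j=1$, together with Jensen's and Poincaré's inequalities, we get

$$
\mathbb E_\Pi|\sigma_j(\Pi V)-\sigma_j(V)|\le CL^{-1/2}+n^{-1/2},\qquad
\mathbb E_\Pi|w(\Pi V)-w(V)|\le C .
$$

By Markov's inequality, some realization of $\Pi$ satisfies all four bounds up to a factor $5$. Fix it.

Now normalize the points of $\Pi V$. This changes $G'u$ by at most $CL^{-1/2}\|G'u\|$, and $\mathbb E\sup_{\Pi V}\|G'u\|\le C\sqrt n$ by (3). So $\sigma_j$ and $w/\sqrt n$ change by at most $CL^{-1/2}$.

Finally, let $V'$ be a maximal $1/L$-separated subset of the normalized set. It has at most $(3L)^D$ points. Since $\mathbb E\|G'\|\le C\sqrt{Ln}$, this step also costs at most $CL^{-1/2}$. Taking $L$ large proves the lemma. ∎

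Sets of large width are handled by the following converse to (3).

**Theorem 1.** *For $q\in[0,1)$ and $\varepsilon>0$ there is $n_0$ such that, for all $n\ge n_0$ and every nonempty subset $V$ of a unit sphere of any dimension,*

$$
\mu_n(V)\le I_q^{-1}\big((1-q)\,w(V)^2/n\big)+\varepsilon .
$$

*Proof.* First consider a sequence of $K$-small sets. The functions $\ell_n(s)=n^{-1}\mathbb E\min H_n$ are concave and uniformly Lipschitz on $[0,\infty)$. They are nonincreasing, because testing with the minimizer of $Q_n$ gives $\ell_n(s)\le\ell_n(0)$.

Pass to a subsequence along which $\ell_n\to\ell$, $\mu_n\to x$ and $w/\sqrt n\to W_\infty$. Then $\ell(0)=x/2$ and $-sW_\infty\le\ell(s)\le\frac12-sW_\infty$. We must show that $(1-q)W_\infty^2\le I_q(x)$, and we may assume $x>0$.

At a point $s>0$ where $\ell$ is differentiable, put

$$
W(s)=-\ell'(s),\qquad X(s)=2\ell(s)+2sW(s).
$$

Concavity gives $X(s)\ge x$. For $j\in\{n-1,n\}$ let $\bar X_j=\mathbb E\langle Q_j\rangle_j/n$ and $\bar W_j=\mathbb E\langle g^\top v\rangle_j/\sqrt n$.

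Deleting one row lowers $\mathbb E\min H_n$ by at most $1/2$. So the affine function $s'\mapsto\bar X_j/2-s'\bar W_j$ lies above $\ell_n-1/(2n)$. By (5), its value at $s$ is at most $\ell_n(s)+2K/\beta$. Consequently $(\bar X_j,\bar W_j)\to(X(s),W(s))$, uniformly in $\omega$, when $n\to\infty$ and then $\beta\to\infty$.

Now $\bar X_n=b_{n-1}$, and integration by parts in $g$ gives $(1-q)\bar W_{n-1}=s\,c_{n-1}$. Lemma 1, with $K$ enlarged to exceed $s$, and (2) therefore yield $X(s)\le1$ and

$$
(1-q)\,W(s)\le s\,|I_q'(X(s))| . \tag{6}
$$

In particular $W(s)\to0$ as $s\to0$. Also $W(s)\to W_\infty$ as $s\to\infty$.

Let $s<s'$ be two points of differentiability. The tangent at $s'$ lies above $\ell(s)$, so $X(s')-X(s)\ge2s\,(W(s')-W(s))\ge0$. By (6) and the convexity of $I_q$,

$$
(1-q)\big(W(s')^2-W(s)^2\big)\le2s'|I_q'(X(s'))|\big(W(s')-W(s)\big)\le\frac{s'}s\big(I_q(X(s))-I_q(X(s'))\big).
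$$

Sum this along points running from $0$ to $\infty$ with consecutive ratios at most $1+\eta$. The result is $(1-q)W_\infty^2\le(1+\eta)I_q(x)$, and $\eta$ is arbitrary.

This proves the theorem uniformly over $K$-small sets. By Lemma 2 it holds uniformly over sets with $w(V)\le K\sqrt n$, for each $K$.

Suppose finally that $w(V)>K\sqrt n$. Adding one point to a finite set raises its width by at most $1$, so $V$ has a subset with width in $[K\sqrt n,K\sqrt n+1]$. Passing to a subset cannot decrease $\mu_n$. Choosing $K$ with $I_q^{-1}((1-q)K^2)\le\varepsilon/2$ completes the proof. ∎

**Remark.** Take $q=0$, and suppose the lower estimate in [1, Lemma 1] is required uniformly on $V$ with distortion $\varepsilon$. Asymptotically, Theorem 1 forces $n\ge w(V)^2/I_0(1-\varepsilon)$, which is about $2w(V)^2/\varepsilon^2$ for small $\varepsilon$. By (3), about $4w(V)^2/\varepsilon^2$ rows suffice. So no set allows a saving of more than a factor of about two.

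**Theorem 2 (two-size law).** *For $q\in[0,1)$, $k>1$ and $\varepsilon>0$ there is $n_0$ such that, for all $n\ge n_0$ and every nonempty subset $V$ of a unit sphere of any dimension,*

$$
\mu_n(V)\le\Phi_{k,q}\big(\mu_m(V)\big)+\varepsilon,\qquad
\mu_m(V)\le\Psi_k\big(\mu_n(V)\big)+\varepsilon .
$$

*Proof.* If $w(V)/\sqrt n$ exceeds a large constant, Theorem 1 gives $\mu_n,\mu_m\le\varepsilon$, and both claims hold. By Lemma 2 and continuity, it remains to treat sequences of $K$-small sets, with $K>k$.

Take $s=0$ and put $M_j=j\mu_j$. Since $0\le M_{j+1}-M_j\le1$, a subsequence of $M_{\lceil\alpha n\rceil}/n$ converges uniformly on $[1,k]$ to a nondecreasing Lipschitz function $M(\alpha)$. Let $x(\alpha)=M(\alpha)/\alpha$. For $n\le j<j'\le m$, (5) gives

$$
\Big|M_{j'}-M_j-\sum_{i=j}^{j'-1}a_i\Big|\le\frac{8Kn}\beta,\qquad
\mu_{j+1}\le b_j\le\mu_{j+1}+\frac{4K}\beta .
$$

Average over $\omega$ and apply Lemma 1. Letting $n\to\infty$ and then $\beta\to\infty$, we find that each increment of $M$ lies between the corresponding integrals of $h(x)$ and $\sqrt x$. That is,

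$$
h(x(\alpha))\le M'(\alpha)\le\sqrt{x(\alpha)}\qquad\text{for almost every }\alpha. \tag{7}
$$

If $x(1)=0$, the first claim is trivial. Otherwise $x$ is bounded away from zero, and (2) and (7) give

$$
\big(\alpha I_q(x)\big)'=I_q(x)+I_q'(x)(M'-x)\le I_q(x)+I_q'(x)\big(h(x)-x\big)=0 .
$$

Thus $I_q(x(1))\ge kI_q(x(k))$, which is the first claim.

The upper bound in (7) gives $(\sqrt{M+\eta})'\le1/(2\sqrt\alpha)$ for every $\eta>0$. Hence $\sqrt{kx(k)}\le\sqrt{x(1)}+\sqrt k-1$, which is the second claim. ∎

### 3.3 Validity of the RMA solution

We first separate the noise from the sketch.

**Lemma 3.** *In the white noise model let $\theta\le T$ on $\mathcal U$, and let $\eta>0$. There are $L,c>0$, depending only on $k,T,\eta$, such that the following hold for large $n$ and $N\ge Ln$.*

*(a) There is a standard Gaussian vector $y\in\mathbb R^m$, independent of $G_m$, such that $\|G_m\xi/\sqrt N-y\|\le\eta\sqrt n$ with probability at least $1-e^{-cn}$.*

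*(b) If $\hat u$ is a measurable function of $(G_m,G_m\widehat d)$, then $|\tau(\hat u)-\theta(\hat u)|\le\eta$ with probability at least $1-e^{-cn}$.*

*Proof.* Take $y=(G_mG_m^\top)^{-1/2}G_m\xi$, which is standard Gaussian given $G_m$. Outside an event of exponentially small probability, $\|y\|\le2\sqrt m$ and $\|(G_mG_m^\top/N)^{1/2}-\mathrm{Id}\|\le2\sqrt{m/N}$. This gives (a).

For (b), write

$$
\tau(\hat u)-\theta(\hat u)=\|\xi\|^2/N-1+2\xi^\top f(\hat u)/\sqrt N.
$$

The term $\|\xi\|^2/N$ concentrates at $1$. The projection of $\xi$ onto the row space of $G_m$ has norm $\|y\|$. Given $(G_m,G_m\xi)$, the inner product of the remaining part of $\xi$ with $f(\hat u)$ is centered Gaussian with variance at most $T$. So all contributions are small when $L$ is large. ∎

We can now prove the main result.

**Theorem 3.** *For $k>1$, $T\ge1$ and $\varepsilon>0$ there are $n_0,L,c>0$ with the following property. Consider any problem in either model with $\theta+\mathcal R\le T$ on $\mathcal U$. Let $n\ge n_0$, and in the white noise model let $N\ge Ln$. Then, with probability at least $1-e^{-cn}$, every $u$ with $\theta=\theta(u)\ge\nu+\varepsilon$ satisfies*

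$$
J_n^\star\le\mathcal R(u)+\theta\,\Phi_{k,\nu/\theta}\big(\tau_m(u)/\theta\big)+\varepsilon, \tag{8}
$$

$$
J_m^\star\le\mathcal R(u)+\theta\,\Psi_k\big(\tau_n(u)/\theta\big)+\varepsilon . \tag{9}
$$

*Proof.* Fix a small $\eta>0$. Constants $C$ depend only on $k,T,\varepsilon$. Partition $\{u:\|f(u)\|^2\ge\varepsilon\}$ into cells on which $\mathcal R$ varies by at most $\eta$ and $\|f\|\in[\rho,(1+\eta)\rho)$, where $\rho$ runs over the grid $\sqrt\varepsilon(1+\eta)^i$. The number of nonempty cells is bounded in terms of $T,\varepsilon,\eta$.

For a cell $\mathcal C$ put

$$
\theta_{\mathcal C}=\nu+\rho^2,\qquad q=\nu/\theta_{\mathcal C},\qquad V_{\mathcal C}=\{f(u)/\|f(u)\|:u\in\mathcal C\}.
$$

Only finitely many values of $q$ occur, and they do not depend on the problem.

Let $y^{(j)}$ consist of the first $j$ entries of $y$. For $j=n,m$, Lemma 3(a) shows that $\sqrt{\tau_j(u)}$ is within $\eta$ of $\|\nu y^{(j)}+G_jf(u)\|/\sqrt j$ for all $u$. For $\nu=0$ the two are equal. With $v=f/\|f\|$ and $\varsigma=\|f\|/\rho\in[1,1+\eta)$, we have

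$$
\nu y^{(j)}+G_jf=\varsigma\,(\nu y^{(j)}+\rho G_jv)+(1-\varsigma)\nu y^{(j)},\qquad
\|\nu y^{(j)}+\rho G_jv\|^2=\theta_{\mathcal C}Q_j(v).
$$

Concentration and a union bound now give, with probability at least $1-e^{-cn}$,

$$
\big|\inf_{\mathcal C}\tau_j-\theta_{\mathcal C}\,\mu_j(V_{\mathcal C})\big|\le C\eta\qquad\text{for all cells and }j=n,m .
$$

On this event let $u\in\mathcal C$. Then $\mu_m(V_{\mathcal C})\le\tau_m(u)/\theta_{\mathcal C}+C\eta$. Theorem 2, with tolerance $\eta$, gives

$$
J_n^\star\le\mathcal R(u)+\theta_{\mathcal C}\mu_n(V_{\mathcal C})+C\eta
\le\mathcal R(u)+\theta_{\mathcal C}\,\Phi_{k,q}\big(\tau_m(u)/\theta_{\mathcal C}+C\eta\big)+C\eta .
$$

The map $(q,x)\mapsto\Phi_{k,q}(x)$ is uniformly continuous on $[0,1/(1+\varepsilon)]\times[0,\infty)$. Taking $\eta$ small therefore proves (8). The second inequality of Theorem 2 gives (9) in the same way. ∎

A minimizer $u_m^\star$ with $m$ rows has $J_m^\star=\tau_m(u_m^\star)+\mathcal R(u_m^\star)$. Inserting it in (8) with $\nu=0$ gives (1).

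To solve (8) for the true misfit, we check that $\theta\mapsto\theta\,\Phi_{k,0}(1/\theta)$ decreases strictly from $1$ to $0$ on $[1,\infty)$. Let $0<x<1$ and $\tilde x=\Phi_{k,0}(x)$. Then

$$
\frac{d\ln\tilde x}{d\ln x}=\frac{k(1-x)}{1-\tilde x}>1,
$$

because $I_0(x)/(1-x)$ is strictly decreasing. Also $\ln\tilde x\sim k\ln x$ as $x\to0$.

Let $\Theta_k:(0,1]\to[1,\infty)$ be the inverse function. It is continuous, $\Theta_k(1)=1$, and a Taylor expansion gives

$$
\Theta_k(1-\delta)=1+\frac{\delta}{\sqrt k-1}+O(\delta^2).
$$

**Corollary 1 (discrepancy principle with two sketch sizes).** *In the fixed data model, on the event of Theorem 3, the following holds for all $u$ and all $0<t\le\tau'$ with $\tau'\ge\varepsilon$:*

$$
\tau_m(u)\le\tau'\quad\text{and}\quad J_n^\star\ge\mathcal R(u)+t+\varepsilon
\qquad\Longrightarrow\qquad \tau(u)\le\tau'\,\Theta_k(t/\tau').
$$

*Proof.* We may assume $\tau=\tau(u)>\tau'$. Then (8) gives $t/\tau'\le(\tau/\tau')\,\Phi_{k,0}(\tau'/\tau)$, and we invert. ∎

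For example, suppose that $\mathcal R=0$ and that some admissible parameter has $\tau\le1$, so that $J_m^\star\le1+o(1)$. Suppose also that $J_n^\star\approx1$, which is the hypothesis of [1, Theorem 2]. Corollary 1 shows that the minimizer with $\lceil kn\rceil$ rows has true misfit at most about $N$. The upper bound claimed in [1] thus becomes correct, for bounded problems and large $n$, after any fixed positive fraction of rows is added.

## 4. Extremal examples

### 4.1 Sharpness of the two-size law

**Lemma 4.** *Let $e_1,\dots,e_M$ be orthonormal, and suppose $j\to\infty$ with $(\ln M)/j\to\gamma\in(0,\infty)$. Then $\min_iQ_j(e_i)/j\to I_q^{-1}(2(1-q)\gamma)$ in probability and in mean.*

*Proof.* The squared width of the set is asymptotic to $2\ln M$, so Theorem 1 and concentration give the upper bound.

For the lower bound, fix $x\in(0,1)$ and choose $\lambda$ with $1+\lambda(1-q)=1/p$, where $p=p(x)$. Given $y$, the Chernoff bound yields

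$$
\mathbb P\big(Q_j(e_i)\le jx\mid y\big)\le\exp\tfrac12\big(\lambda jx+j\ln p-\lambda qp\,\|y^{(j)}\|^2\big).
$$

Since $\|y^{(j)}\|^2/j\to1$, the exponent is $-jI_q(x)/(2(1-q))+o(j)$. A union bound over $i$ finishes the proof. ∎

Thus Theorem 1 and the first inequality of Theorem 2 are attained for every $q$. For $q=0$, Theorem 2 is a complete description.

**Proposition 2.** *Let $q=0$. A pair $(x_1,x_k)\in[0,1]^2$ is the limit of $(\mu_n(V_n),\mu_m(V_n))$ for some sets $V_n$ if and only if $x_1\le\Phi_{k,0}(x_k)$ and $x_k\le\Psi_k(x_1)$.*

*Proof.* Necessity is Theorem 2. For sufficiency, let $0<x_k<1$. By Lemma 4, an orthonormal set realizes the pair $(\Phi_{k,0}(x_k),x_k)$. By the limit law for the smallest singular value [19], the unit sphere of a subspace of dimension $\lceil(1-\sqrt{x_1})^2n\rceil$ realizes $(x_1,\Psi_k(x_1))$. By concentration, the union of the two sets realizes the coordinatewise minimum, which is $(x_1,x_k)$.

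The remaining pairs are $(1,1)$ and $(0,0)$. They are realized by a single point and by the unit sphere of $\mathbb R^{m+1}$. ∎

### 4.2 Sharpness for inverse problems

**Theorem 4.** *Fix $\nu\in\{0,1\}$, $k>1$, $\theta_0>1$ and $\tau'\in(0,1)$. There is a sequence of problems in model $\nu$, with $\mathcal U=[0,1]$, $\widehat F\in C^\infty$, $\mathcal R=0$ and $N$ exponential in $n$, such that $\theta$ is uniformly bounded and some parameter has $\theta(u)=1$. Moreover:*

*(a) In probability, $J_m^\star\to\tau'$ and $\min\{\tau_m(u):\theta(u)=\theta_0\}\to\tau'$.*

*(b) In probability, $J_n^\star\to\theta_0\,\Phi_{k,\nu/\theta_0}(\tau'/\theta_0)$.*

*(c) With probability tending to one, every minimizer with $m$ rows has $\theta(u_m^\star)\ge\theta_0$.*

*Proof.* Put $q=\nu/\theta_0$ and

$$
M=\Big\lceil\exp\frac{m\,I_q(\tau'/\theta_0)}{2(1-q)}\Big\rceil,\qquad N=M+2 .
$$

Let $f_0=\sqrt{1-\nu}\,e_{M+1}$, and let $f_i=\sqrt{\theta_0-\nu}\,e_i$ for $1\le i\le M$. For a constant $\Lambda$ to be chosen, consider the parallel segments

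$$
S_i=\{f_i+s\,e_N:|s|\le\Lambda\},\qquad 0\le i\le M.
$$

Join consecutive segments by straight pieces, alternately at $s=\Lambda$ and $s=-\Lambda$. Let $f:[0,1]\to\mathbb R^N$ parametrize this path smoothly, with all derivatives vanishing at the corners. Set $\widehat F=-\sqrt N f$. For $\nu=0$ take $\widehat d=0$, and for $\nu=1$ take $u^\dagger$ with $f(u^\dagger)=f_0=0$. Then $f$ agrees with its definition in Section 2. We have $\theta\le\theta_0+\Lambda^2$ everywhere and $\theta=1$ at $f_0$.

By Lemma 3(a), it suffices to study $\|\nu y^{(j)}+G_jf\|^2/j$ for $j=n,m$. By Lemma 4, its minimum over $f_1,\dots,f_M$ tends to the limits stated in (a) and (b), both of which are below $1$. Its value at $f_0$ tends to $1$.

Replacing the points $f_i$ by the segments $S_i$ does not change these limits. Indeed, projecting onto the orthogonal complement of the independent vector $G_je_N$ eliminates $s$. This gives a lower bound with the law of the same model with $j-1$ rows.

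On the connecting pieces,

$$
\|\nu y^{(j)}+G_jf\|\ge\Lambda\|G_je_N\|-\|y^{(j)}\|-\max_i\|G_jf_i\| .
$$

Since $\ln M=O(n)$, the right side exceeds $2\sqrt j$ with probability tending to one once $\Lambda$ is a large constant. This proves (a) and (b). It also shows that every minimizer lies on $S_1\cup\dots\cup S_M$, where $\theta\ge\theta_0$, which is (c). ∎

These problems attain (8) asymptotically in both models, and they attain the bound of Corollary 1. The sketched misfit $\tau'$ can be arbitrarily close to $1$ while $\theta_0$ is arbitrarily large. By Lemma 3(b), Theorem 2 of [1] therefore fails for arbitrarily large sketches. It fails even with white noise and a Gauss–Newton Hessian of rank at most one.

The two models also measure how much the noise helps. Take $k=2$ and $\tau'$ close to $1$, and suppose the true misfit of the solution is twice the noise level. The smallest possible limit of $J_m^\star-J_n^\star$ is then about $0.285$ for fixed data and about $0.295$ for white noise.

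## 5. Conclusions and future work

For Gaussian sketches and bounded costs, overfitting the sketch forces the optimal RMA cost to grow with the number of rows. The least possible growth has been determined, and it is attained by problems with exponentially many orthogonal alternatives. Comparing two optimal values therefore bounds the true misfit without reference to any dimension.

The results have three limitations.

- The threshold $n_0$ comes from a compactness argument and is not explicit.
- The sketch is Gaussian and the cost is bounded. The sparse distributions of [1] and unbounded misfits are not covered.
- Corollary 1 needs a lower bound on the global optimum $J_n^\star$. To check one given candidate, it is simpler to draw fresh rows. Theorem 3 instead constrains all candidates at once, including those fitted to the sketch.

Explicit rates, and the corresponding law for sparse sketches, are natural next questions.
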